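# Nearly Quadratic Lower Bounds for Propagating Chains of Multiset Ordering Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Frisch, Hnich, Kiziltan, Miguel and Walsh gave linear time filtering for a multiset ordering constraint on two vectors. They asked whether incremental propagation can be made sublinear, and whether a whole chain of such constraints can be filtered efficiently. We show that, under a weak hardness assumption, the two goals are incompatible.

Consider a chain of $k$ vectors of length $n$ over $d$ values. Filtering from scratch after every decision costs $k^2(nd)^{O(1)}$ down a branch of the search tree. We prove that time $k^{2-\varepsilon}(nd)^{O(1)}$, for any $\varepsilon>0$, would give a polynomial speed-up of every small-space computation. This holds even for bound consistency on interval domains, on branches that never fail, after any polynomial amount of preprocessing. Under the Strong Exponential Time Hypothesis, each such running time is also excluded when either $n$ or $d$ is a sufficiently large constant. Finally, with no assumption, we construct chains with $n,d=O(\log^4k)$ for which every CNF decomposition enforcing bound consistency by unit propagation has size $\Omega(k^2/\log^{10}k)$.

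## 1 Introduction

Global constraints let a solver reason about many variables at once. A propagator is woken many times during search, usually after a small change to the domains. Its cost down a whole branch is therefore as important as the cost of one call.

The multiset ordering constraint $\vec X\le_m\vec Y$ is used to break symmetry and to search for leximin optimal solutions. Frisch et al. [8] maintain generalised arc-consistency (GAC) on it in $O(n+d)$ time per call, for vectors of length $n$ over $d$ values. To break the symmetry of $k$ interchangeable rows, one posts the *chain*
$$\vec X_1\le_m\vec X_2\le_m\dots\le_m\vec X_k .$$
They show that propagating adjacent pairs, or even all pairs, misses some pruning. They close with two questions: can the incremental cost be made less than linear, and can a chain be propagated efficiently as one constraint?

In this paper, we determine how the incremental cost of a chain depends on $k$, subject to a hardness assumption. Propagating adjacent pairs costs $k(nd)^{O(1)}$ down a branch. A routine algorithm that filters the whole chain from scratch costs $k^2(nd)^{O(1)}$. We give three results showing that the extra factor $k$ is essentially the price of the missing pruning. All three concern only bound consistency (BC) on interval domains, and so apply to GAC too.

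1. Suppose BC can be maintained in time $k^{2-\varepsilon}(nd)^{O(1)}$ per branch after polynomial preprocessing. Then $T$ iterations of any circuit of size $s$ can be computed in time $T^{1-\delta}s^{O(1)}$, for some fixed $\delta>0$ (Theorem 1). This would refute the Strong Exponential Time Hypothesis (SETH), and would speed up every other small-space computation as well.
2. Frisch et al. give separate algorithms for $d\ll n$ and for $n\ll d$. Under SETH, neither regime escapes. For all $\varepsilon$ and $c$, time $O(k^{2-\varepsilon}(nd)^c)$, after $O((knd)^c)$ preprocessing, is impossible already for some constant $d$, and already for some constant $n$ (Theorem 2).
3. Unconditionally, some chains with polylogarithmic $n$ and $d$ need CNF decompositions of size $\Omega(k^2/\log^{10}k)$ to enforce BC (Theorem 3).

The proofs rest on one construction. Read from left to right, a chain acts as a machine whose state is a multiset. The state can never decrease, so information passes from a less significant digit to a more significant one only as a carry. We show that carries suffice to run programs with local variables and to reuse their workspace.

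We know of no earlier lower bound for BC on these chains. Carlsson and Beldiceanu [5] filter chains of lexicographic ordering constraints in linear time per call. Bessiere et al. [3] prove that GAC on *all-different* has no polynomial size CNF decomposition. Their argument needs holes in the domains, and BC on *all-different* and *gcc* does have polynomial size decompositions [4].

Conditional lower bounds for dynamic problems were developed in [1], and for problems that only allow insertions or only allow deletions in [7, 9]. From [1] we take the idea of using a small instance many times to absorb preprocessing. Circuit satisfiability is used as an assumption in [6]. The incremental complexity of circuit evaluation is studied in [14], and a SETH lower bound for it is given in [12]. There, input bits may change in both directions, whereas domains only shrink down a branch.

The paper is organised as follows. Section 2 gives the background. Section 3 shows how to compute with a chain. Sections 4 and 5 prove the two lower bounds on time, and Section 6 proves the lower bound on decompositions. Section 7 extends them to the strict ordering, and Section 8 concludes.

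## 2 Formal Background

### 2.1 Notation

A chain has $k$ vectors of $n$ variables each. All variables are distinct, and their values lie in $[0,d-1]$. Intervals are sets of integers. The occurrence vector of a multiset lists how often each value occurs, largest value first. Two multisets are ordered by $\le_m$ iff their occurrence vectors are ordered lexicographically [8].

A vector *takes* the multiset of the values assigned to it. A solution of a chain lies *between* $L$ and $U$ if every vector takes a multiset $M$ with $L\le_m M\le_m U$.

### 2.2 Propagation Down a Branch

A *propagator* is a deterministic word RAM algorithm. During its *set-up* it reads a chain with interval domains. It then receives *decisions* one at a time. Each decision tightens a bound of one variable and removes at least one value. A sequence of decisions is a *branch*, and it is *failure-free* if some solution satisfies all of them. A branch has at most $knd$ decisions.

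The propagator *maintains BC* if, after the set-up and after each decision, it stores for every variable the least and greatest value that this variable has in a remaining solution. A propagator that maintains GAC also maintains BC.

**Definition 1.** Let $0<\varepsilon\le1$ and let $c\ge1$ be an integer. A propagator is *$(\varepsilon,c)$-subquadratic* if it maintains BC, its set-up takes time $O((knd)^c)$, and it processes every failure-free branch in total time $O(k^{2-\varepsilon}(nd)^c)$.

For example, a polynomial set-up followed by an amortised cost of $O((knd)^{1-\varepsilon})$ per removed value is subquadratic. By logging memory writes, we can return a propagator to its state after set-up, at a cost proportional to that of the branch.

For comparison we record a routine upper bound. It follows the two-pass scheme of [5].

**Proposition 1.** *GAC on a chain can be enforced in time $k(nd)^{O(1)}$, and hence maintained down a branch in time $k^2(nd)^{O(1)}$.*

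**Proof:** The vectors in $[0,n]^d$ that are lexicographically at least $L$ form a union of $d+1$ products of intervals, according to the first position at which they differ from $L$. The same holds for those at most $U$. Whether $\vec X_i$ has an occurrence vector in a given product of intervals is a *gcc* feasibility test, which takes polynomial time [17]. So we can test in time $(nd)^{O(1)}$ whether $\vec X_i$ can take a multiset between $L$ and $U$.

Using binary search, let $L_i$ be the least multiset that $\vec X_i$ can take with $L_i\ge_m L_{i-1}$, for $i=1,\dots,k$. Dually, let $U_i$ be the greatest with $U_i\le_m U_{i+1}$. There is no condition on $L_1$ or $U_k$. If one of these does not exist, there is no solution. Otherwise, an assignment to $\vec X_i$ extends to a solution iff its multiset lies between $L_i$ and $U_i$. One further test for each variable and value gives GAC. QED.

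### 2.3 Hardness Assumptions

SETH [10] states that there is no $\delta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas with $v$ variables can be decided in time $O(2^{(1-\delta)v})$.

Our main result needs less. Circuits have AND, OR and NOT gates of fan-in at most two, and their size counts the inputs.

**Definition 2.** The *iteration hypothesis* states that there is no $\delta>0$ for which the following can be done in time $T^{1-\delta}s^{O(1)}$. Given a circuit $F:\{0,1\}^r\to\{0,1\}^r$ of size $s$, a string $x$ and an integer $T\ge1$, compute the $T$-th iterate $F^T(x)$.

One step of a Turing machine with $S$ cells of memory, including its input, is a circuit of size $S^{O(1)}$. So if the hypothesis fails, every computation that takes time $T$ and space $S$ can be done in time $T^{1-\delta}S^{O(1)}$. In particular, let $F$ test one assignment to a circuit, update a count and move to the next assignment. Then the satisfying assignments of any circuit with $v$ inputs and size $s$ can be counted in time $2^{(1-\delta)v}s^{O(1)}$. Hence SETH implies the iteration hypothesis.

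## 3 Computing with a Chain

### 3.1 A Worked Example

Represent a word of three bits by a multiset. The first bit contributes 4 or 5, the second 2 or 3, and the third 0 or 1. Consider $\vec W\le_m\vec V\le_m\vec Z$, where
$$\vec W=\langle[4,5],[2,3],[0,1]\rangle,\qquad \vec V=\langle[1,4],[1,4],[0,5]\rangle,\qquad \vec Z=\langle[4,5],[2,3],\{0\}\rangle .$$
If $\vec W$ takes $\{\!\{4,2,0\}\!\}$, the word 000, then the other two vectors can take the same word.

Now suppose that $\vec W$ takes $\{\!\{5,2,0\}\!\}$, the word 100. The last variable of $\vec V$ must supply the 5, so it cannot supply the 0. The least that $\vec V$ can take is $\{\!\{5,2,1\}\!\}$, the word 101. As $\vec Z$ requires the last bit to be 0, it must take the word 110.

The chain has thus tested the first bit and recorded the outcome as a carry into the second. We will count such carries to combine tests.

### 3.2 Words, Boxes and Tests

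Fix $b\ge1$ and $w\ge1$. A *word* is a string $z=z_1\dots z_w$ of digits in $[0,b]$. We use two encodings of words as multisets.

- **Short vectors.** Let $\beta_j=(w-j)(b+1)$. Digit $j$ contributes the single element $\beta_j+z_j$. Here $n=w$ and $d=(b+1)w$.
- **Few values.** Let $\beta_j=2(w-j)$. Digit $j$ contributes $z_j$ copies of $\beta_j+1$ and $b-z_j$ copies of $\beta_j$. Here $n=bw$ and $d=2w$.

In both, earlier digits use larger values, so $\le_m$ agrees with the lexicographic order on words. We identify a word with its multiset. Everything in this section holds for either encoding.

For a prefix $a\in[0,b]^p$, we write $\underline a=a0\dots0$ and $\overline a=ab\dots b$ for the least and greatest words that start with $a$. If $a_p<b$, then $a^+$ is $a$ with its last digit increased by one. Note that $\overline a<_m\underline{a^+}$.

A *box* is a vector that can take exactly the words whose digits lie in given intervals. We write, for instance, $\mathrm{box}[z_2\le1]$, leaving the other digits free. Boxes exist with interval domains. For short vectors this is clear. For few values, the condition $z_j\in[e,e']$ fixes $e$ variables to $\beta_j+1$, fixes $b-e'$ variables to $\beta_j$, and gives both values to the remaining $e'-e$ variables of that digit. In both encodings, a box can be shrunk to a smaller box by tightening bounds.

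For $i\le p<w$ and $e\in[0,b]$, the *test vector* $\vec V(i,e,p)$ has $K$ variables with domain $J$, and $n-K$ variables with domain $[0,d-1]$. It can take exactly the multisets of size $n$ that have at least $K$ elements in $J$. The parameters are as follows.

| Encoding | $J$ | $K$ | Elements of the word $z$ in $J$ |
|---|---|---|---|
| Short vectors | $[\beta_{p+1}+1,\ \beta_i+e]$ | $p-i+1$ | $p-i+[z_i\le e]+[z_{p+1}\ge1]$ |
| Few values | $[\beta_{p+1}+1,\ \beta_i]$ | $b(p-i+1)-e$ | $b(p-i+1)-z_i+z_{p+1}$ |

A bracketed condition stands for 1 if it holds and 0 otherwise. The last column shows that, for every $a\in[0,b]^p$,
$$\vec V(i,e,p)\text{ can always take }\overline a,\text{ and it can take }\underline a\text{ iff }a_i\le e. \tag{1}$$
A test vector can also take multisets that are not words. The arguments below allow for this.

### 3.3 Gadgets

**Definition 3.** Let $P$ be a predicate on $[0,b]^p$. A *$p$-gadget* for $P$ is a chain with interval domains such that, for every $a\in[0,b]^p$:

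- **(G1)** it has a solution between $\underline a$ and $\overline a$ iff $P(a)$ holds;
- **(G2)** if $a_p<b$, it has a solution between $\underline a$ and $\underline{a^+}$.

Thus the prefix can pass through the gadget unchanged exactly when $P$ holds, and it can always pass at the cost of one carry.

**Lemma 1.** *Let $w\ge p+1$. Each of the predicates "$a_i\le e$", true and false has a $p$-gadget of two vectors.*

**Proof:** The second vector is $\mathrm{box}[z_j=0\text{ for all }j>p]$. The first is, respectively, $\vec V(i,e,p)$, the unrestricted box, or $\mathrm{box}[z_{p+1}\ge1]$.

In a solution between $\underline a$ and $\overline a$, the second vector takes $\underline a$, and so the first does too. By (1), the first vector can take $\underline a$ exactly when the predicate holds. This gives (G1). For (G2), the two vectors take $\overline a$ and $\underline{a^+}$. QED.

The next lemma combines gadgets. Digit $p+1$ counts carries. Digit $p+2$ says which gadget is running, and increasing it allows all later digits to be reset.

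**Lemma 2.** *Let $1\le m\le b$ and $0\le\theta\le b$. For $j=1,\dots,m$, let $\Gamma_j$ be a $(p+2)$-gadget for a predicate $P_j(a,y)$, where $a$ is the first $p$ digits, $y$ is digit $p+1$, and digit $p+2$ is ignored. Let $P(a)$ hold iff there are $0=y_0\le y_1\le\dots\le y_m\le\theta$ such that, for each $j$,*
$$y_{j-1}<y_j\quad\text{or}\quad P_j(a,y_j).$$
*Then $P$ has a $p$-gadget that consists of $\Gamma_1,\dots,\Gamma_m$ and $2m+1$ boxes.*

**Proof:** Let $A_j=\mathrm{box}[z_{p+2}=j-1]$. The gadget is
$$A_1,\Gamma_1,A_1,\ \ A_2,\Gamma_2,A_2,\ \ \dots,\ \ A_m,\Gamma_m,A_m,\ \ \mathrm{box}[z_{p+1}\le\theta],$$
where each copy of a box has its own variables.

(G1, $\Rightarrow$) Take a solution between $\underline a$ and $\overline a$. Every displayed box takes a word with prefix $a$, so digit $p+1$ does not decrease along these boxes. Let $y_j$ be this digit in the second copy of $A_j$. The last box gives $y_m\le\theta$. If $y_{j-1}=y_j$, both copies of $A_j$ have the prefix $(a,y_j,j-1)$. Then $P_j(a,y_j)$ holds by (G1) for $\Gamma_j$.

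(G1, $\Leftarrow$) Given $y_0,\dots,y_m$, let the first copy of $A_j$ take the least word with prefix $(a,y_{j-1},j-1)$. Let the second copy take the greatest word with prefix $(a,y_j,j-1)$. These words are in increasing order along the chain.

If $y_{j-1}=y_j$, then (G1) gives a solution of $\Gamma_j$ between the two copies. If $y_{j-1}<y_j$, then (G2) gives one, because $j-1<b$ and the prefix $(a,y_{j-1},j)$ precedes $(a,y_j,j-1)$. The last box takes the greatest word with prefix $(a,y_m)$.

(G2) Use the same assignment with $y_j=j$, and let the last box take $\underline{a^+}$. QED.

If the $P_j$ ignore $y$, then $P$ says that at most $\theta$ of them fail. So $\theta=0$ gives their conjunction, and $\theta=m-1$ gives their disjunction.

Lemma 2 can also store a value. Take $m=3$ and $\theta=1$. Suppose that, at the prefix $a$, the predicates $P_1$ and $P_3$ ignore $y$ and exactly one of them holds. If $P_3$ holds, then $P_1$ fails and $(y_0,\dots,y_3)$ must be $(0,1,1,1)$. Otherwise it must be $(0,0,0,1)$. Hence
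$$P(a)=P_2(a,y),\quad\text{where }y\in\{0,1\}\text{ is the truth value of }P_3(a). \tag{2}$$

We use this to run *programs*. These are Boolean expressions built as in the table, which also defines their *length* $\lambda$ and *workspace* $\sigma$. Here $\lambda_i$ and $\sigma_i$ belong to $E_i$.

| Program | $\lambda$ | $\sigma$ |
|---|---|---|
| a literal or a constant | $2$ | $1$ |
| $E_1\wedge E_2$ or $E_1\vee E_2$ | $\lambda_1+\lambda_2+5$ | $2+\max(\sigma_1,\sigma_2)$ |
| let $x=E_1$ in $E_2$ | $4\lambda_1+\lambda_2+14$ | $4+\max(\sigma_1,\sigma_2)$ |

Negation can be pushed to the leaves without changing $\lambda$ or $\sigma$. For the last row, the negation is "let $x=E_1$ in $\neg E_2$". We *store* a Boolean variable in a pair of digits, as $(1,0)$ if it is true and $(0,1)$ if it is false.

**Lemma 3.** *Let $b=3$. Allot to each free variable of a program $E$ a pair of positions among the first $p$, and let $w\ge p+\sigma(E)$. There is a $p$-gadget of $\lambda(E)$ vectors whose predicate depends only on the allotted digits, and equals $E$ whenever these digits store the free variables.*

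**Proof:** We use induction on $\lambda(E)$. A literal says that one digit of its pair is at most 0, so literals and constants follow from Lemma 1. Conjunction and disjunction follow from Lemma 2 with $m=2$.

For "let $x=E_1$ in $E_2$", allot positions $p+1$ and $p+3$ to $x$, and use (2) twice. First combine $(p+4)$-gadgets for $E_1$, $E_2$ and $\neg E_1$, in this order, into a $(p+2)$-gadget $\Delta$. It evaluates $E_2$ with digit $p+3$ equal to the truth value of $\neg E_1$. Then combine a $(p+2)$-gadget for $\neg E_1$, the gadget $\Delta$, and a $(p+2)$-gadget for $E_1$. This sets digit $p+1$ to the truth value of $E_1$.

So $E_2$ is evaluated with $x$ stored correctly. We have used four gadgets of length $\lambda_1$, one of length $\lambda_2$, and 14 boxes. QED.

Each output of a circuit of size $s$ is computed by a program with one "let" per gate. Each bound expression has $\lambda\le9$ and $\sigma\le3$, so this program has
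$$\lambda\le50s+2\le52s,\qquad\sigma\le4s+3\le7s. \tag{3}$$
All the gadgets that we use can be written down in time linear in their number of variables.

### 3.4 Many Queries on One Branch

Domains cannot grow down a branch, so the decisions made for one query cannot be withdrawn. We arrange that they do not interfere with later queries.

**Lemma 4.** *Let $\Gamma$ be a $p$-gadget for $P$ with $\ell$ vectors, where $p\ge2$, and let $Q\ge1$. There is a chain of $\ell+2Q$ vectors with interval domains that has the following property. Let $a_1\le_{lex}\dots\le_{lex}a_Q$ be prefixes of length $p$ whose first and last digits are 0, revealed one at a time. There is a failure-free branch that makes at most $2n$ decisions for each $a_t$, after which the lower bound of one variable determines $P(a_t)$.*

**Proof:** The chain is
$$\vec W_1,\dots,\vec W_Q,\ \ \Gamma,\ \ \vec Z_Q,\dots,\vec Z_1 .$$
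Each $\vec W_t$ is the unrestricted box, and each $\vec Z_t$ is $\mathrm{box}[z_1\le1]$. In both encodings, the first digit of $\vec Z_t$ is determined by one variable with two values. We call this variable *flag $t$*, and we say that it is *low* if the digit is 0. Let $\top$ be the word $10\dots0$.

To ask query $t$, shrink $\vec W_t$ by requiring each of its first $p$ digits to be at least the corresponding digit of $a_t$. Shrink $\vec Z_t$ by requiring each of its digits $2,\dots,p$ to be at most the corresponding digit of $a_t$. Restrictions that already hold are omitted.

The branch is failure-free. Indeed, let each $\vec W_t$ take $\underline{a_t}$ and each $\vec Z_t$ take $\top$. By (G2), $\Gamma$ has a solution between $\underline{a_Q}$ and $\underline{a_Q^+}$, and the latter word has first digit 0.

We claim that, just after query $t$, flag $t$ is low in some solution iff $P(a_t)$ holds.

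($\Rightarrow$) In such a solution, $\vec W_t$ is at least $\underline{a_t}$ and $\vec Z_t$ is at most $\overline{a_t}$. The gadget lies between them, so $P(a_t)$ holds by (G1).

($\Leftarrow$) Let $\vec W_j$ take $\underline{a_j}$ for $j\le t$, and $\underline{a_t}$ for $j>t$. Give $\Gamma$ the solution from (G1). Let $\vec Z_j$ take $\overline{a_t}$ for $j\ge t$, and $\top$ for $j<t$. This satisfies the chain and all the decisions so far. QED.

## 4 A Lower Bound for Incremental Propagation

We want a gadget of roughly $Q$ vectors to perform $Q$ steps of a computation. A branch of $Q$ queries will then perform $Q^2$ steps.

Storing every intermediate state would make the vectors too long. Instead, we recursively keep only a few checkpoints, as in Bennett's reversible simulation [2].

**Lemma 5.** *Let $F:\{0,1\}^r\to\{0,1\}^r$ be a circuit of size $s$, and let $B\ge1$ and $h\ge0$ be integers. Each bit of $F^{B^h}(x)$ is computed by a program with*
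$$\lambda\le52s(12Bs)^h,\qquad\sigma\le7s+4hBs .$$

**Proof:** The case $h=0$ is (3). To pass from $h$ to $h+1$, put $x^{(0)}=x$. Use $Br$ nested "let" expressions to bind, in turn, the bits of $x^{(i)}=F^{B^h}(x^{(i-1)})$ for $i=1,\dots,B$. Then return the required bit of $x^{(B)}$.

Let $\lambda\ge2$ bound the length for $h$. As $r\le s$, the new length is at most $Bs(4\lambda+14)+2\le12Bs\lambda$. The workspace grows by at most $4Bs$. QED.

**Theorem 1.** *If, for some $\varepsilon$ and $c$, there is an $(\varepsilon,c)$-subquadratic propagator for chains of multiset ordering constraints, then the iteration hypothesis is false.*

**Proof:** Fix the constants
$$h=\lceil(2c+1)/\varepsilon\rceil,\qquad\delta=\frac1{4c(h+2)} .$$
Given $F$, $x$ and $T$, let $B=\lceil T^\delta\rceil$ and $Q=B^h$. We use short vectors with $b=3$.

Query $t$ on a state $x'$ is the prefix formed by a 0, then $t-1$ in base 4 with a fixed number of digits, then the stored bits of $x'$, then a 0. These prefixes increase with $t$, whatever the states are.

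By Lemmas 3 and 5, for each $i\le r$ there is a gadget that computes bit $i$ of $F^Q(x')$ from such a prefix. Lemma 4 turns it into a chain that answers $Q$ queries. Each of these $r$ chains has
$$k\le Qs^{O(1)},\qquad w=O(Bs),\qquad nd=O(B^2s^2).$$
We set up one copy of the propagator for each chain, once only. This takes time $B^{c(h+2)}s^{O(1)}=T^{1/4}s^{O(1)}$.

A *round* uses one branch on each chain. For $t=1,\dots,Q$, we ask query $t$ on the current state $x'$ in all $r$ chains. We read off $F^Q(x')$ and make it the current state. At the end of the round, we return each propagator to its state after set-up.

A round performs $Q^2$ iterations of $F$. Since $Q^\varepsilon\ge B^{2c+1}$, it takes time
$$r\cdot O\big(k^{2-\varepsilon}(nd)^c\big)\le Q^{2-\varepsilon}B^{2c}s^{O(1)}\le\frac{Q^2}{B}\,s^{O(1)} .$$
We run $\lfloor T/Q^2\rfloor$ rounds, in total time $(T/B)s^{O(1)}$. Fewer than $Q^2=O(T^{1/2})$ iterations remain, and we perform them directly. The whole computation takes time $T^{1-\delta}s^{O(1)}$. QED.

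So, under the iteration hypothesis, the exponent 2 in Proposition 1 is optimal. No incremental data structure saves a factor $k^\varepsilon$ over filtering from scratch, even at the expense of any polynomial in $n$ and $d$.

## 5 Chains with Few Values or Short Vectors

In Theorem 1, both $n$ and $d$ grow. We now keep one of them constant by using a constant number of large digits.

**Theorem 2.** *Assume SETH. For every $\varepsilon$ and $c$ there is a constant $w$ such that no propagator is $(\varepsilon,c)$-subquadratic on all chains with $n=w$, and no propagator is $(\varepsilon,c)$-subquadratic on all chains with $d=2w$.*

**Proof:** Let
$$h=\lceil(c+9)/\varepsilon\rceil,\qquad G=2c(h+5),\qquad w=2G+11 .$$
Suppose that one of the two propagators exists, and use the corresponding encoding.

Take a $\kappa$-CNF formula with $v$ variables. After adding fewer than $G$ dummy variables, split the variables into $G$ groups of equal size, and let $b=2^{v/G}$. We view an assignment to a group as a number in $[0,b-1]$. For fixed $\kappa$ and large $v$, both $\kappa$ and the number of distinct clauses are at most $b$.

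Call $h$ of the groups *inner* and the others *outer*. A query gives an assignment to the outer groups. It consists of a 0, then the two digits $(e,b-e)$ for each outer group with value $e$, then a 0. Its length is $p=2(G-h)+2$.

Let $P$ say that the query extends to a satisfying assignment. We express $P$ as a tree of gates with fan-in at most $b$. From the root down, it has:

1. $h$ levels of disjunctions, which choose the values of the inner groups;
2. a conjunction over the clauses;
3. a disjunction over the literals of a clause, where an inner literal is now a constant;
4. for an outer literal, a disjunction over the values $e$ of its group that satisfy it;
5. for each such $e$, a conjunction of two tests: the first digit of the group is at most $e$, and the second is at most $b-e$.

The tree has depth at most $h+4$. By Lemmas 1 and 2, it gives a $p$-gadget of $O(b^{h+4})$ vectors on words of length $p+2(h+4)+1=w$.

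Apply Lemma 4 with $Q=b^h$. The resulting chain has $k=O(b^{h+4})$ and $nd=O(b)$. Its set-up takes time $O(b^{c(h+5)})=O(b^{G/2})$.

We ask all $b^{G-h}$ queries in lexicographic order, using $b^{G-2h}$ branches. As $h\varepsilon\ge c+9$, each branch takes time
$$O\big(b^{(h+4)(2-\varepsilon)+c}\big)=O\big(b^{2h-1}\big).$$
This decides satisfiability in time $O(b^{G-1})=O(2^{(1-1/G)v})$. Since $G$ does not depend on $\kappa$, SETH is false. QED.

The constant $w$ has to depend on the running time being excluded. If $n$ or $d$ is fixed, there are only $(nd)^{O(1)}$ multisets. Each $L_i$ and $U_i$ in Proposition 1 moves in one direction down a branch, so it changes only $(nd)^{O(1)}$ times. Revisiting a vector only when its domains or a neighbouring bound change then costs $k(nd)^{O(1)}$ per branch, with an exponent that depends on the fixed parameter.

## 6 Decomposition

An alternative to a dedicated propagator is to decompose the chain into clauses. For this approach we need no hardness assumption.

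A *CNF decomposition* of a chain with interval domains has a propositional variable $[X\ge v]$ for each variable $X$ and each $\min(X)<v\le\max(X)$. It may have any number of auxiliary variables. Every solution of the chain must extend to a model. Its *size* is its number of literal occurrences.

Suppose that we tighten some bounds, leaving at least one solution, and start unit propagation from all the bound literals that this makes true. The decomposition *enforces BC* if this always derives every bound literal that holds in all remaining solutions.

We will make the chain compute disjunctions of *switches*, chosen by the rows of a matrix with no large block of ones. Such *Boolean sums* are a classical source of monotone circuit lower bounds [13, 15, 16]. The classical theorems do not apply directly, since our sums appear one at a time and each is erased by the next query. We adapt their argument to this setting.

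**Lemma 6.** *Let $u\ge1$, $Q=2^u$ and $h=2u+1$. There is a $Q\times Q$ Boolean matrix $M$ with at least $Q^2/4$ ones and no $h\times h$ submatrix of ones, such that $M(t,j)$ is computed from the binary expansions of $t-1$ and $j-1$ by a circuit of size $O(u^4)$.*

**Proof:** Identify the pairs $(t,j)$ with the elements of $GF(2^{2u})$. Choose a uniformly random polynomial of degree less than $h^2$ over this field, and let $M(t,j)$ be the first bit of its value at $(t,j)$. Any $h^2$ distinct entries are independent uniform bits.

An $h\times h$ submatrix of ones therefore exists with probability at most $Q^{2h}2^{-h^2}=2^{-h}\le1/8$. By Markov's inequality, more than $3Q^2/4$ entries are zero with probability at most $2/3$. So some polynomial avoids both events. Horner's rule evaluates it with $h^2$ field multiplications and additions, each of size $O(u^2)$. QED.

**Theorem 3.** *For infinitely many $k$, there is a chain of $k$ vectors with interval domains and $n,d=O(\log^4k)$ for which every CNF decomposition that enforces BC has size $\Omega(k^2/\log^{10}k)$.*

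**Proof:** Take $M$ from Lemma 6, and use short vectors with $b=3$.

*The chain.* A *switch* is the gadget for true from Lemma 1. Raising one lower bound by one turns it into the gadget for false. We call this *throwing* the switch.

Query $t$ consists of a 0, the stored bits of $t-1$ with the most significant first, and a 0. These prefixes increase with $t$. Build a gadget for
$$\bigwedge_{j=1}^Q\big(\text{switch }j\ \vee\ \neg M(t,j)\big),$$
using Lemma 3 and (3) for each $\neg M(t,j)$, and a binary tree of applications of Lemma 2 above them. This is a valid gadget whichever switches are thrown. Apply Lemma 4 with $Q$ queries. The chain has $Q\le k=O(Qu^4)$ and $n,d=O(u^4)$.

*Unit propagation.* Take a decomposition that enforces BC. Split its long clauses in the usual way, with fresh variables, into clauses of at most three literals. The result still enforces BC, and its number of clauses is at most the original size.

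Let $C(t,S)$ be the set of literals obtained by unit propagation after asking queries $1,\dots,t$ and throwing the switches in $S$. A solution remains, so there is no conflict. The set $C(t,S)$ grows with $t$ and with $S$.

Let $s_j$ be the literal that throws switch $j$, and let $o_t$ be the literal saying that flag $t$ is not low. By Lemma 4, and because unit propagation is sound,
$$o_t\in C(t,S)\quad\text{iff}\quad M(t,j)=1\text{ for some }j\in S. \tag{4}$$
Let $S_t=\{j:M(t,j)=0\}$. For each literal $g$, define
$$R_g=\{(t,j):\ g\in C(t,\{j\})\text{ and }g\notin C(t,S_t)\}.$$

*Each $R_g$ is covered by few rows and columns.* If $M(t,j)=0$, then $C(t,\{j\})\subseteq C(t,S_t)$. So $R_g$ contains only ones of $M$.

Suppose that $(t,j)\in R_g$, and that a later row $t'$ of $R_g$ is nonempty. Then $g\in C(t',\{j\})$ and $g\notin C(t',S_{t'})$, so $(t',j)\in R_g$. The nonempty rows of $R_g$ are therefore nested, and they grow with $t$.

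Call the last $h-1$ nonempty rows *special* for $g$, or all of them if there are fewer. If a nonempty row remains, consider the last such row. Its columns occur in $h$ rows, so there are fewer than $h$ of them. Call these columns special for $g$. They include the columns of all earlier rows. Thus every element of $R_g$ lies in a special row or a special column.

Finally, declare column $j$ special for $s_j$, and row $t$ special for $o_t$. Each literal now has at most $h$ special rows and at most $h$ special columns.

*Each one of $M$ is charged to a clause.* Let $M(t,j)=1$. By (4), $(t,j)\in R_{o_t}$. We trace the derivation of $o_t$ in $C(t,\{j\})$ backwards, in the manner of Karchmer and Wigderson [11].

If a derived literal is outside $C(t,S_t)$, then so is one of the premises from which it was derived. The only starting literal of $C(t,\{j\})$ that can be outside $C(t,S_t)$ is $s_j$. We therefore obtain a sequence
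$$s_j=g_0,\ g_1,\ \dots,\ g_L=o_t,\qquad L\ge1,$$
in which $(t,j)\in R_{g_i}$ for all $i$, and $g_{i-1}$ is a premise of the clause that derives $g_i$.

Let $i\ge1$ be least such that row $t$ is special for $g_i$. It exists because $g_L=o_t$. Column $j$ is special for $g_{i-1}$, since either $g_{i-1}=s_j$ or row $t$ is not special for $g_{i-1}$. Charge $(t,j)$ to the pair $(g_{i-1},g_i)$.

Each pair is charged at most $h^2$ times, and each clause supplies at most six pairs of a premise and a conclusion. The number of clauses is thus at least
$$\frac{Q^2}{24h^2}=\Omega\!\left(\frac{k^2}{\log^{10}k}\right).$$
QED.

## 7 Extension to the Strict Ordering

**Proposition 2.** *Theorems 1, 2 and 3 also hold for chains $\vec X_1<_m\dots<_m\vec X_k$.*

**Proof:** Shift all values upwards. On the values freed at the bottom, append to $\vec X_i$ fixed variables that encode the number $i$ in base $b+1$, using the same encoding as before.

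Two consecutive new vectors are compared first on their old parts. If these are equal as multisets, the appended parts order them strictly. So the solutions of the new strict chain correspond exactly to those of the old chain.

Theorems 1 and 3 need $O(\log k)$ extra digits, which changes none of their estimates. Theorem 2 needs $h+5$ extra digits for large $b$, which only increases the constant $w$. QED.

## 8 Conclusions

We have shown that a chain of multiset ordering constraints can run programs, and that one failure-free branch can run them on many inputs. Unless all small-space computation can be sped up by a polynomial factor, maintaining even bound consistency therefore cannot be done in time $k^{2-\varepsilon}(nd)^{O(1)}$ per branch. Under SETH, each such running time is already excluded for some constant vector length, and for some constant number of values. For CNF decompositions, a nearly quadratic lower bound holds with no assumption.

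The decomposition into adjacent pairs used by Frisch et al. has a cost per branch that is linear in $k$. Under our assumption, the pruning that it loses cannot be recovered in full at a comparable worst-case cost.

Our hard instances are long chains of comparatively short vectors. They give no lower bound for a fixed number of vectors, and in particular none for a single constraint $\vec X\le_m\vec Y$. They also leave open the cost per branch when $k$, $n$ and $d$ are all comparable. Finally, we do not know whether Theorem 3 is tight, or indeed whether bound consistency on a chain has a CNF decomposition of polynomial size.
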